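\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\cM{\mathcal{M}}
\def\cE{\mathcal{E}}
\def\dd{{\rm d}}

\begin{document}
\title{Poisson Source Localization on the Plane.\\ Moving Sources with Unknown Signals.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At most $m$ Poisson sources move in a convex region of the plane. Their
trajectories and signals are unknown functions. The sources move more slowly
than the signal and keep a positive distance from each other. We show that the
minimal number of fixed detectors which localize them is exactly $4m-1$. Any
$4m-1$ detectors on a convex curve around the region allow the space-time
distribution of the emission to be estimated, with a fixed delay, at the
parametric rate $n^{-1/2}$ in a Wasserstein distance. No smoothness of the
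signals is needed. For any $4m-2$ detectors there are two systems of $m$
sources, close to each other and emitting until the end of the observations,
which have disjoint trajectories and give the same law of the observations.
For smooth sources emitting in a known time window we construct an
asymptotically efficient one-step estimator of every smooth linear functional.
\end{abstract}

\textbf{Key words}: inhomogeneous Poisson process, source localization, moving
sources, identifiability, minimax rate, one-step estimator.

\section{Introduction}

Let $k$ detectors be placed at known distinct points $D_1,\ldots,D_k$ of the
plane, and let at most $m$ sources move in a compact convex set $\Theta$ with
non-empty interior. At time $s\in[0,T]$ the $i$-th source is at the point
$\vartheta_i(s)$ and emits with intensity proportional to $\lambda_i(s)$. We
choose the units so that the signal travels at speed $1$. A particle emitted at
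$\xi=(\vartheta,s)$ and registered by the $j$-th detector arrives there at time
\[
\tau_j(\xi)=s+\|\vartheta-D_j\|.
\]
Its probability of being registered is proportional to a known function
$g_j(\vartheta)$, for example a constant or $\|\vartheta-D_j\|^{-2}$. Put
$\gamma_i(s)=(\vartheta_i(s),s)$ and $t_{ji}(s)=\tau_j(\gamma_i(s))$. We observe
independent Poisson processes $X_j(t)$, $0\le t\le T$, with intensities
$nq_j(t)$, where
\begin{equation}\label{model}
q_j(t)=\lambda_0+\sum_{i}\left.
\frac{g_j(\vartheta_i(s))\,\lambda_i(s)}{t_{ji}'(s)}\right|_{s=t_{ji}^{-1}(t)} .
\end{equation}
The $i$-th term is zero for $t<t_{ji}(0)$. The noise level $\lambda_0>0$ is
known and $n\to\infty$. The denominator in \eqref{model} is the Doppler factor,
which expresses the conservation of the number of particles.

Chernoyarov and Kutoyants \cite{CK} studied one source at rest with a known
smooth signal. They proved that three non-collinear detectors give
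asymptotically efficient estimators with rate $n^{-1/2}$. Signals with a jump or
a cusp are treated in \cite{FKT,CDK}. Two sources at rest with known signals are
treated in \cite{CDFK}, where at least four detectors are needed. The matching
of exactly observed pulses with unknown emission times is studied in \cite{BK}.

Moving point sources have been considered for the wave equation. One source is
recovered from four or six sensors in \cite{HKZ,AET,QXZ}. Lipschitz stability is
proved in \cite{AET} and, jointly for the trajectory and the intensity, in
\cite{QXZ}. Several moving sources are reconstructed in \cite{Ohe} from
measurements on a whole boundary. We know of no published result giving the
number of point detectors needed for several moving sources with unknown
signals.

Here all the functions $\vartheta_i(\cdot)$ and $\lambda_i(\cdot)$ are unknown,
and so are the number of sources and the times at which they start. A detector
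does not see which source a particle came from. We suppose that the sources are
slower than the signal and stay at distance at least $\rho>0$ from each other.
The results are the following.
\begin{description}
\item[a) $4m-1$ detectors suffice.] If they lie on a convex curve around
$\Theta$, the emission can be estimated with a fixed delay at the optimal rate
$n^{-1/2}$, uniformly over all signals of bounded total mass (Theorem
\ref{T1}). If each signal stays between two positive constants after its start,
the same rate holds for the positions uniformly in time (Theorem \ref{T2}).
\item[b) $4m-2$ detectors never suffice.] Wherever they are placed, consistent
estimation is impossible for all sufficiently small $\rho$, however slowly the
sources move (Theorem \ref{T3}). The signals in this construction last until
time $T$, as do those in \cite{CK}.
\item[c) Efficiency.] With the detectors of {\bf a)}, smooth sources and a known
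emission window which ends early enough, smooth linear functionals have
asymptotically normal and efficient one-step estimators (Theorem \ref{T4}).
\end{description}

Some tools are borrowed. Lemma \ref{L1}(b) is the classical bound for
Davenport--Schinzel sequences of order two \cite{SA}, in a form which also
counts tangencies. The link between the accumulated signal and the retarded
time is already used for one source in \cite{HKZ,AET}. Thinning is used as in
\cite{CK}, and an influence function is estimated on an independent part of the
data as in \cite{Kl}.

\section{Main result}

Throughout, the functions $g_j$ are positive and Lipschitz on $\Theta$. We fix
$v\in(0,1)$, $\rho>0$, $L>0$, and numbers
\[
T>R>R_0=\max_j\max_{\vartheta\in\Theta}\|\vartheta-D_j\|.
\]
A {\it scene} consists of at most $m$ trajectories $\vartheta_i:[0,T]\to\Theta$
and signals $\lambda_i\ge0$ such that, for all $s,s'$ and $i\ne l$,
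\[
\|\vartheta_i(s)-\vartheta_i(s')\|\le v|s-s'|,\quad
\|\vartheta_i(s)-\vartheta_l(s)\|\ge\rho,\quad
\sum_i\int_0^T\lambda_i(s)\,\dd s\le L .
\]
The class of scenes is denoted by $\cM$. We denote a scene by its {\it emission
measure} on $\cE=\Theta\times[0,T]$,
\[
\mu=\sum_i\int_0^T\delta_{\gamma_i(s)}\,\lambda_i(s)\,\dd s .
\]
Two different world lines $\gamma_i$ of a scene are at distance at least
$\rho/2$ in $\cE$. Along a world line, $\tau_j$ increases at a rate between
$1-v$ and $1+v<2$. For a signed measure $\sigma$ on $\cE$ put
\[
F_j(\sigma,t)=\int_{\{\tau_j\le t\}}g_j\,\dd\sigma .
\]
Then $\Ex_\mu X_j(t)=n\Lambda_j(\mu,t)$, where
$\Lambda_j(\mu,t)=\lambda_0t+F_j(\mu,t)$.

The emission made just before time $t$ has not yet reached the detectors. We
therefore measure the error at time $t\in(R,T]$ by
\[
d_t(\mu,\mu')=\sup\Big\{\int f\,\dd(\mu-\mu'):\ {\rm Lip}(f)\le1,\
f(\vartheta,s)=0\ \hbox{for}\ s\ge t-R\Big\}.
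\]
This distance controls both the signals and the trajectories. In particular,
\begin{equation}\label{pos}
\sum_i\int_0^{t-R}\min\Big(t-R-s,\ \min_l\|\vartheta_i(s)-\vartheta_l'(s)\|\Big)
\lambda_i(s)\,\dd s\le\sqrt2\,d_t(\mu,\mu').
\end{equation}
Indeed, the minimum in \eqref{pos} defines a $\sqrt2$-Lipschitz function of
$(\vartheta,s)$ which vanishes on the world lines of $\mu'$.

\medskip
\noindent Condition ${\mathscr P}$. {\it There are $k\ge4m-1$ detectors, and they
lie on the boundary of an open convex set containing $\Theta$.}
\medskip

For example, the detectors may be any points of a circle around $\Theta$, or of
a line which does not meet $\Theta$.

The {\it minimum distance estimator} $\hat\mu_{t,n}$ is a scene which minimizes
\[
\max_j\sup_{u\le t}|n^{-1}X_j(u)-\Lambda_j(\cdot,u)|
\]
over $\cM$ to within $n^{-1/2}$. To make it measurable, we choose it from a
countable subset of $\cM$ whose functions $(\Lambda_j)$ are uniformly dense among
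those of $\cM$. It uses the observations on $[0,t]$ only.

\begin{theorem}\label{T1}
Under condition ${\mathscr P}$, for every $p>0$,
\[
\sup_{n\ge1}\ \sup_{\mu\in\cM}\ n^{p/2}\,
\Ex_\mu\sup_{R<t\le T}d_t(\hat\mu_{t,n},\mu)^p<\infty .
\]
This rate is optimal. For any number and any positions of the detectors,
\[
\liminf_{n\to\infty}\ \inf_{\bar\mu_n}\ \sup_{\mu\in\cM}\
\sqrt n\,\Ex_\mu d_T(\bar\mu_n,\mu)>0 .
\]
\end{theorem}

\noindent{\bf Proof.} The main step is Lemma \ref{L3} below, which states that
$d_t(\mu,\mu')\le C\Delta_t(\mu-\mu')$, where
\[
\Delta_t(\sigma)=\max_j\int_0^t|F_j(\sigma,u)|\,\dd u .
\]
Put $\varepsilon_n=\max_j\sup_{u\le T}|n^{-1}X_j(u)-\Lambda_j(\mu,u)|$. By the
definition of the estimator,
\begin{equation}\label{fit}
\max_j\sup_{u\le t}|F_j(\hat\mu_{t,n}-\mu,u)|\le2\varepsilon_n+n^{-1/2}
\qquad\hbox{for all } t .
\end{equation}
Doob's inequality and the moments of the Poisson law give
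$\Ex_\mu\varepsilon_n^p\le C_pn^{-p/2}$, uniformly on $\cM$. This proves the upper
bound.

For the lower bound, take one source with a small constant signal, at rest at an
interior point of $\Theta$ which is not a detector. Compare it with the same
source displaced by $n^{-1/2}b(s)$, where $b\not\equiv0$ is smooth and supported
in $(0,T-R)$. The functions $q_j\ge\lambda_0$ change by $O(n^{-1/2})$ uniformly,
so the Kullback--Leibler divergence is bounded. By \eqref{pos} the two scenes
are at distance at least $cn^{-1/2}$. Le Cam's two-point bound gives the result.

\medskip
It remains to prove Lemma \ref{L3}. We start with two geometric lemmas.

\begin{lemma}\label{L1}
Let condition ${\mathscr P}$ hold.

{\rm(a)} For any set $J$ of three detectors, the gradients $\nabla\tau_j(\xi)$,
$j\in J$, are linearly independent on $\cE$, and
\[
\|\xi-\xi'\|\le C\max_{j\in J}|\tau_j(\xi)-\tau_j(\xi')|,\qquad\xi,\xi'\in\cE .
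\]

{\rm(b)} For any $N\ge1$ distinct points $\xi_1,\ldots,\xi_N\in\cE$, there are at
most $2N-2$ detectors $j$ at which $\min_i\tau_j(\xi_i)$ is attained more than
once.
\end{lemma}

\noindent{\bf Proof.} Let $\Omega$ be the convex set of condition
${\mathscr P}$. Intersecting it with a large disc, we may suppose that it is
bounded. For $\vartheta\ne\vartheta'$ in $\Theta$ consider the function
$G(D)=\|D-\vartheta\|-\|D-\vartheta'\|$ on $\partial\Omega$.

Its derivative with respect to arc length is $\sin\phi-\sin\phi'$ almost
everywhere. Here $\phi$ and $\phi'$ are the angles from the outer normal to
$D-\vartheta$ and $D-\vartheta'$. Both belong to $(-\pi/2,\pi/2)$, so the
derivative has the sign of $\sin(\phi-\phi')$. This sign is determined by the
side of the line $\vartheta\vartheta'$ on which $D$ lies. Thus $\partial\Omega$
consists of one arc where $G$ strictly increases and one arc where it strictly
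decreases. Consequently, for $\xi\ne\xi'$:
\begin{itemize}
\item the difference $\tau_j(\xi)-\tau_j(\xi')$ vanishes for at most two $j$;
\item it cannot be $\le0$, $\ge0$, $\le0$, $\ge0$ at four distinct detectors taken
in cyclic order.
\end{itemize}
Both statements also hold if $\vartheta=\vartheta'$, since the difference is then a
non-zero constant.

We have $\nabla\tau_j=(-m_j,1)$, where $m_j$ is the unit vector from $\vartheta$
towards $D_j$. The $m_j$ are distinct points of the unit circle, so any three of
the gradients are independent. The map $(\tau_j)_{j\in J}$ is therefore an
injective immersion of the compact convex set $\cE$. This gives (a).

For (b), let $r$ be the number of detectors with a tie. If $r\le2$ the bound is
clear. Otherwise represent these detectors, in their cyclic order, by the
vertices of a regular $r$-gon. Let $A_i$ be the set of vertices at which $\xi_i$
attains the minimum. If $|A_i|\ge3$, cut the convex hull of $A_i$ into $|A_i|-2$
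triangles. By the two properties above, triangles coming from different $i$ are
different and have no crossing sides. Hence their interiors are disjoint, and
summing their angles shows that there are at most $r-2$ of them. Therefore
\[
2r\le\sum_i|A_i|\le2N+r-2 ,
\]
which proves (b).

\medskip
A {\it front} is a pair of families $(\xi_i)$ and $(\xi'_l)$ of points of $\cE$,
not both empty. Each family has at most $m$ members, and two members of the same
family are at distance at least $\rho/2$.

\begin{lemma}\label{L2}
Let condition ${\mathscr P}$ hold. For every $r>0$ there is $\delta\in(0,r]$ such
that every front has at least one of the following properties.

{\rm(A)} There are a member $\xi$ and a detector $j$ such that
$\tau_j>\tau_j(\xi)+4\delta$ at all the other members of both families.

{\rm(B)} There are members $\xi_i,\xi_l'$ with $\|\xi_i-\xi'_l\|<r$ and a set $J$
of three detectors such that, for $j\in J$, we have
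$\tau_j>\max(\tau_j(\xi_i),\tau_j(\xi'_l))+4\delta$ at all the other members.
\end{lemma}

\noindent{\bf Proof.} Let a front consist of $N$ distinct points, $N'$ of which
belong to both families. Then $N+N'\le2m$. Suppose that (A) and (B) fail for
every $\delta>0$. Then a point belonging to only one family is never the unique
minimizer of a function $\tau_j$. A point belonging to both is the unique
minimizer for at most two $j$. By Lemma \ref{L1}(b),
\[
k\le(2N-2)+2N'\le4m-2,
\]
which is a contradiction. The fronts satisfying (A) or (B) with a given $\delta$
form an open set, and this set grows as $\delta$ decreases. The space of fronts
is compact, so one $\delta$ serves for all of them.

\begin{lemma}\label{L3}
Let condition ${\mathscr P}$ hold. There is a constant $C$ such that
\[
d_t(\mu,\mu')\le C\,\Delta_t(\mu-\mu')
\]
for all $\mu,\mu'\in\cM$ and $t\in(R,T]$.
\end{lemma}

\noindent{\bf Proof.} Put
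$\|\sigma\|_*=\sup\{\int f\,\dd\sigma:\ |f|\le1,\ {\rm Lip}(f)\le1\}$. The integral
$\int_0^t|F_j(\sigma,u)|\,\dd u$ equals $\int g_j\varphi(\tau_j)\,\dd\sigma$ for
some $1$-Lipschitz function $\varphi$ vanishing on $[t,\infty)$. Hence
\begin{equation}\label{fwd}
\Delta_t(\sigma)\le C\|\sigma\|_* .
\end{equation}
Fix $r\le(R-R_0)/6$, subject to one further restriction below, and take $\delta$
from Lemma \ref{L2}.

We remove initial pieces from the world lines of the two scenes step by step.
Let $\alpha=\sum_i\alpha_i$ and $\alpha'=\sum_l\alpha'_l$ be what remains of $\mu$
and $\mu'$ before a given step. The earliest points
$\xi_i=(\vartheta_i(s_i),s_i)$ and $\xi_l'=(\vartheta'_l(s'_l),s'_l)$ of the
supports of the non-zero $\alpha_i$ and $\alpha'_l$ form a front. We stop when no
member of the front has time coordinate less than $t-R$.

If we have not stopped, the minimum of each $\tau_j$ over the front is less than
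$t-6r$. All arrival times used below are then less than $t$. We shall find initial
pieces $\omega\le\alpha$ and $\omega'\le\alpha'$ such that
\begin{equation}\label{step}
\|\omega-\omega'\|_*\le C\Delta_t(\alpha-\alpha'),
\end{equation}
and such that their removal either exhausts one world line or advances its
earliest time by at least $\delta$.

{\it Case} (A). By symmetry, suppose that the leading member is $\xi_i$. Let
$\omega$ be the restriction of $\alpha_i$ to the times $[s_i,s_i+\delta]$, and let
$\omega'=0$. All of $\omega$ reaches the $j$-th detector by time
$\tau_j(\xi_i)+2\delta$. Nothing from any other world line reaches it before
$\tau_j(\xi_i)+4\delta$. Therefore
\[
2\delta\,(\min g_j)\,\omega(\cE)\le\Delta_t(\alpha-\alpha'),
\]
which gives \eqref{step}.

{\it Case} (B). Let $x_0$ be the smaller of the mass of $\alpha_i$ on
$[s_i,s_i+\delta]$ and the mass of $\alpha'_l$ on $[s'_l,s'_l+\delta]$. Let $\omega$
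and $\omega'$ be the initial pieces of $\alpha_i$ and $\alpha_l'$ of mass $x_0$. For
$0<x\le x_0$, let $\xi(x)$ and $\xi'(x)$ be the first points of the two world
lines at which the accumulated mass reaches $x$. Then
\[
\|\omega-\omega'\|_*\le W:=\int_0^{x_0}\|\xi(x)-\xi'(x)\|\,\dd x .
\]
For $j\in J$ define
\[
H_j(u)=\big|\{x\in(0,x_0]:\tau_j(\xi(x))\le u\}\big|,\qquad
M_j(x)=\int_0^xg_j(\xi(y))\,\dd y ,
\]
and define $\tilde H_j,\tilde M_j$ in the same way from $\xi'(\cdot)$. Since $g_j$
is Lipschitz, $\sup|M_j-\tilde M_j|\le CW$.

The functions $H_j$ and $\tilde H_j$ coincide outside the interval
\[
U_j=\big[\min(\tau_j(\xi_i),\tau_j(\xi'_l)),\
\max(\tau_j(\xi_i),\tau_j(\xi'_l))+2\delta\big],
\]
whose length is at most $4r$. For $u\in U_j$ no other world line has reached the
$j$-th detector, so
\[
M_j(H_j(u))=\min\big(F_j(\alpha,u),M_j(x_0)\big).
\]
The same identity holds for $\alpha'$. As $g_j$ is bounded below, we obtain
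\[
|H_j(u)-\tilde H_j(u)|\le C\big(|F_j(\alpha-\alpha',u)|+W\big),\qquad u\in U_j .
\]
The functions $\tau_j(\xi(\cdot))$ and $\tau_j(\xi'(\cdot))$ are increasing, and
therefore
\[
\int_0^{x_0}|\tau_j(\xi(x))-\tau_j(\xi'(x))|\,\dd x
=\int_{U_j}|H_j(u)-\tilde H_j(u)|\,\dd u .
\]
Summing over $j\in J$ and applying Lemma \ref{L1}(a), we get
\[
W\le C_1\big(\Delta_t(\alpha-\alpha')+rW\big),
\]
where $C_1$ does not depend on $r$ or $\delta$. The further restriction on $r$ is
$r\le1/(2C_1)$. It gives
\begin{equation}\label{W}
W\le2C_1\Delta_t(\alpha-\alpha'),
\end{equation}
and hence \eqref{step}.

The procedure stops after at most $2m(T/\delta+1)$ steps. By \eqref{fwd} and
\eqref{step}, each step multiplies $\Delta_t(\alpha-\alpha')$ by at most a
constant. The sum of all the norms $\|\omega-\omega'\|_*$ is thus at most
$C\Delta_t(\mu-\mu')$. The final remainders are supported in $\{s\ge t-R\}$, where
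the test functions of $d_t$ vanish. These test functions are bounded by $T$, and
the lemma follows. This also completes the proof of Theorem \ref{T1}.

\section{Localization uniformly in time}

A source cannot be located while it is silent, so a bound which is uniform in
time needs an assumption on the signals. Fix $0<\lambda_*\le\lambda^*$. Let
$\cM_*\subset\cM$ consist of the scenes in which each signal is zero before some
unknown time, and lies in $[\lambda_*,\lambda^*]$ from that time until $T$.

Let $h_t(\mu,\mu')$ be the infimum of the numbers $h$ with the following
property: every point with $s<t-R$ in the support of either measure lies within
distance $h$ of the support of the other. We replace $h_t$ by $1$ when it exceeds
$1$.

\begin{theorem}\label{T2}
Let condition ${\mathscr P}$ hold, and let $\hat\mu_{t,n}$ be the minimum distance
estimator over $\cM_*$. Then for every $p>0$,
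\[
\sup_{n\ge1}\ \sup_{\mu\in\cM_*}\ n^{p/2}\,
\Ex_\mu\sup_{R<t\le T}h_t(\hat\mu_{t,n},\mu)^p<\infty .
\]
\end{theorem}

\noindent{\bf Proof.} Put $\Delta^\infty_t(\sigma)=\max_j\sup_{u\le t}|F_j(\sigma,u)|$.
By \eqref{fit} it is enough to show that
$h_t(\mu,\mu')\le C\Delta_t^\infty(\mu-\mu')$ on $\cM_*$. We use the procedure of
Lemma \ref{L3}.

A step of type (A) removes a mass of at least $\lambda_*\delta$. If such a step
occurs, then $\Delta_t^\infty(\mu-\mu')\ge c>0$, and the claim is trivial. So suppose
that all steps are of type (B).

Consider one step, with $j\in J$ and $x\le x_0$. Suppose, say, that
$u_1=\tau_j(\xi(x))$ is smaller than $u_2=\tau_j(\xi'(x))$. Since $u_2\in U_j$ and
the signals are at least $\lambda_*$,
\[
F_j(\alpha,u_2)\ge M_j(x)+c(u_2-u_1),\qquad F_j(\alpha',u_2)=\tilde M_j(x).
\]
Together with \eqref{W} and Lemma \ref{L1}(a), this yields
\[
W_\infty:=\sup_{x\le x_0}\|\xi(x)-\xi'(x)\|\le C\Delta^\infty_t(\alpha-\alpha').
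\]
Since the signals are at most $\lambda^*$, we also have
$\Delta_t^\infty(\omega-\omega')\le CW_\infty$. Thus each step multiplies
$\Delta_t^\infty(\alpha-\alpha')$ by at most a constant, and
$W_\infty\le C\Delta^\infty_t(\mu-\mu')$ at every step. Every point of the two
supports with $s<t-R$ lies in the closure of a removed piece. This proves the
claim.

\section{The case $k\le4m-2$}

The count in Lemma \ref{L2} cannot be improved by any choice of the detectors.

\begin{theorem}\label{T3}
Let $k\le4m-2$ detectors be placed anywhere in the plane. For all sufficiently
small $\rho$ there are scenes $\mu,\mu'\in\cM$, of $m$ sources each, whose $2m$
trajectories are pairwise disjoint and which satisfy $d_T(\mu,\mu')>0$ and
\[
\Lambda_j(\mu,\cdot)=\Lambda_j(\mu',\cdot),\qquad j=1,\ldots,k .
\]
Hence the maximal risk of every estimator is at least $d_T(\mu,\mu')/2$, for every
$n$.

The scenes can be chosen in $\cM_*$ for suitable $\lambda_*,\lambda^*$. If the $g_j$
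are constant, they can instead be chosen with infinitely differentiable
trajectories and signals.
\end{theorem}

\noindent{\bf Proof.} Put $N=2m$. Adding detectors if necessary, we suppose that
$k=2N-2$. We construct $N$ sources. Those with odd indices will form $\mu$, and
those with even indices will form $\mu'$.

{\it Step 1. The first arrivals.} Take $\xi_\circ=(\vartheta_\circ,s_\circ)$ with
$0<s_\circ<T-R$ and with $\vartheta_\circ$ an interior point of $\Theta$ lying on no
line through two detectors. Multiplying each $g_j$ by a constant, we may suppose
that $g_j(\vartheta_\circ)=1$. The unit vectors $m_j$ from $\vartheta_\circ$ towards
the detectors are distinct. Number them in cyclic order, and group the detectors
into the nested pairs
\[
J_i=\{i-1,\ k+2-i\},\qquad i=2,\ldots,N .
\]
The differential of $\tau_j$ at $\xi_\circ$ is
$\ell_j(\vartheta,s)=s-\langle m_j,\vartheta\rangle$. The chord joining the two
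points $m_j$, $j\in J_i$, separates the pairs before $J_i$ from those after it.
So there is a vector $w_i\in\RR^3$, with non-zero spatial part, such that
$\ell_j(w_i)$ is zero for $j\in J_i$, positive on the earlier pairs and negative on
the later ones.

Put $\zeta_1=0$ and $\zeta_i=\zeta_{i-1}+w_i$. Multiplying the $w_i$ by positive
numbers, we make the spatial parts of the $\zeta_i$ distinct. For $j\in J_i$ the
minimum of $\ell_j(\zeta_l)$ over $l$ is attained exactly at $l=i-1$ and $l=i$.

The map $(\tau_j)_{j\in J_i}$ is a submersion at $\xi_\circ$. For small
$\varepsilon>0$ we can therefore choose, one after another, points
$\xi_i=\xi_\circ+\varepsilon\zeta_i+O(\varepsilon^2)$ such that for $j\in J_i$
\begin{equation}\label{tie}
\tau_j(\xi_{i-1})=\tau_j(\xi_i)=:t_j,\qquad
\tau_j(\xi_l)\ge t_j+\delta\quad(l\ne i-1,i).
\end{equation}
Here $\delta=c\varepsilon$ with a constant $c>0$. For the same reason there are
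smooth maps $\Psi_i$ from a neighbourhood of $0\in\RR^{J_i}$ to $\RR^3$ with
\[
\Psi_i(0)=0,\qquad\tau_j(\xi_i+\Psi_i(b))=t_j+b_j,\quad j\in J_i .
\]
The neighbourhood and the Lipschitz constants do not depend on $\varepsilon$.

{\it Step 2. A rapidly growing signal.} Take $\beta\ge\max(2,1/\varepsilon)$ so large
that $e^{-\beta\delta/2}\le\varepsilon$. Let $A(s)=0$ for $s\le0$, and for $s>0$ let
\[
A(s)=e^{\beta s}-1\qquad\hbox{or}\qquad A(s)=e^{\beta s-1/s}.
\]
Define $a:\RR\to(0,\infty)$ by $A(a(u))=e^u$. For both choices, direct
differentiation gives
\begin{equation}\label{A}
0<a'\le1/\beta,\qquad|(\ln a')'|\le1,\qquad(\ln A')'\ge\beta/2\ \hbox{ on }(0,\infty).
\end{equation}
For the second choice one uses $2s^{-3}\le\frac12(\beta+s^{-2})^2$.

Call a Lipschitz function $e$ on $\RR$ {\it $\eta$-small} if $|e|\le\eta a'$ and
$|e'|\le\eta a'$ almost everywhere. Call a Lipschitz map $h:\RR\to\RR$ {\it
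$\eta$-close} if $|h(u)-u|\le\eta$ and $|h'(u)-1|\le\eta$ almost everywhere. For
$\eta$ below an absolute constant, the following facts hold.
\begin{itemize}
\item[(i)] Inverses and compositions of $\eta$-close maps are $O(\eta)$-close.
\item[(ii)] A scalar function $e$ is $O(\eta)$-small if and only if $a+e=a\circ h$
with $h$ an $O(\eta)$-close map.
\item[(iii)] An absolutely continuous function $G$ with $G(0)=0$ satisfies
$G'=(1+O(\eta))A'$ on $(0,\infty)$ if and only if $G\circ a=e^h$ with $h$ an
$O(\eta)$-close map.
\end{itemize}
Fact (i) is immediate. Fact (ii) follows from $e^{-|x|}\le a'(u+x)/a'(u)\le e^{|x|}$.
Fact (iii) follows by differentiating $G\circ a=e^h$ and $A\circ a=e^u$.

{\it Step 3. A fixed point.} Let the $i$-th source follow the world line
\[
u\mapsto\xi_i+(0,a(u))+e_i(u),\qquad u\in\RR ,
\]
having emitted the mass $e^u$ up to the point with parameter $u$. Here $e_1=0$, and
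for $i\ge2$ the function $e_i:\RR\to\RR^3$ is $\eta_i$-small. The small numbers
$\eta_i$ will be chosen below, with $\eta_1=0$. The constants in the following
estimates do not depend on $\varepsilon$, $\beta$ or the $\eta_i$.

The set ${\cal K}$ of all such $(e_1,\ldots,e_N)$ is convex, and it is compact for
locally uniform convergence. By \eqref{A}, all sources stay within $O(\varepsilon)$
of $\vartheta_\circ$. Hence the weighted mass
\[
M_{ji}(u)=\int_{-\infty}^ug_j(\hbox{position of source $i$ at }x)\,e^x\,\dd x
\]
has an $O(\varepsilon)$-close logarithm. The point with parameter $u$ reaches the
$j$-th detector at time $\tau_j(\xi_i)+a(u)$ plus a $2\eta_i$-small function of $u$.
Let $F_{ji}$ be the contribution of the $i$-th source to $F_j$. It vanishes up to
time $\tau_j(\xi_i)$, and (i)--(iii) give
\begin{equation}\label{Fji}
F_{ji}'(\tau_j(\xi_i)+s)=\big(1+O(\eta_i+\varepsilon)\big)A'(s),\qquad s>0 .
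\end{equation}

We want $\sum_l(-1)^lF_{jl}=0$ for every $j$. For $j\in J_i$ this equation reads
\[
F_{ji}=G_j,\qquad\hbox{where}\quad
G_j=F_{j,i-1}-\sum_{l\ne i-1,\,i}(-1)^{l-i}F_{jl}.
\]
By \eqref{tie}, \eqref{A} and \eqref{Fji}, each term of the last sum has a
derivative at $t_j+s$ which is at most
$2e^{-\beta\delta/2}A'(s)\le2\varepsilon A'(s)$. So $G_j$ vanishes up to time $t_j$,
and
\[
G_j'(t_j+s)=\big(1+O(\eta_{i-1}+\varepsilon)\big)A'(s),\qquad s>0 .
\]
In particular, $G_j$ is invertible on $(t_j,\infty)$. Define $\tilde e_1=0$ and
\[
\tilde e_i(u)=\Psi_i\Big(\big(G_j^{-1}(M_{ji}(u))-t_j-a(u)\big)_{j\in J_i}\Big),
\qquad i\ge2 .
\]
By (i)--(iii), the function $\tilde e_i$ is $C_2(\eta_{i-1}+\varepsilon)$-small for
some constant $C_2$. We now set
\[
\eta_i=C_2(\eta_{i-1}+\varepsilon),\qquad i=2,\ldots,N .
\]
All the $\eta_i$ are $O(\varepsilon)$, so the estimates above are valid for small
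$\varepsilon$. Thus $e\mapsto\tilde e$ maps ${\cal K}$ into itself.

This map is continuous. Indeed, convergence in ${\cal K}$ implies locally uniform
convergence of the weighted masses and of the arrival times. It therefore implies
convergence of the functions $F_{ji}$, and of the inverses of the strictly
increasing functions $G_j$. By the Schauder--Tychonoff theorem there is a fixed
point.

At the fixed point, for $j\in J_i$, the point of the $i$-th source with parameter
$u$ reaches the $j$-th detector at time $G_j^{-1}(M_{ji}(u))$. This means that
$F_{ji}=G_j$, as required.

{\it Step 4. The two scenes.} Let each source be at rest before its starting time,
which is $s_\circ+O(\varepsilon)\in(0,T-R)$. The speeds are $O(\varepsilon)$, so they
are less than $v$. Each source stays within $\eta_i/\beta=O(\varepsilon^2)$ of its
initial position. The $2m$ trajectories are therefore at mutual distances of
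order $\varepsilon$.

Restrict the signals to $[0,T]$, and multiply them all by one small constant so
that the mass of each scene is at most $L$. We obtain $\mu,\mu'\in\cM$ with the
same functions $\Lambda_j$, and $d_T(\mu,\mu')>0$ by \eqref{pos}. As in \eqref{Fji},
each signal is comparable to a shift of $A'$. The first choice of $A$ thus gives
scenes in $\cM_*$.

Finally, let the $g_j$ be constant and take the second choice of $A$, which is
smooth on $\RR$. Now $M_{ji}(u)=e^u$. Regard $e_i$ as a function of $x=a(u)$,
extended by zero to $x\le0$. By \eqref{tie} and induction on $i$, we have $e_i=0$
for $x\le\delta$.

Let $(-\infty,x_i)$ be the largest half-line on which $e_i$ is smooth, so that
$x_1=\infty$, and put $x_*=\min_ix_i$. The function $F_{jl}(\tau_j(\xi_l)+\cdot)$ is
smooth before $x_l-C\varepsilon^2$. By \eqref{tie} and the fixed point equation,
\[
x_i\ge\min(x_{i-1},\,x_*+\delta)-C'\varepsilon^2 .
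\]
Hence $x_*\ge x_*+c\varepsilon-NC'\varepsilon^2$, which forces $x_*=\infty$ for small
$\varepsilon$. So all the trajectories and signals are smooth, and the theorem is
proved.

\section{One-step estimator}

In this section condition ${\mathscr P}$ holds and the $g_j$ are infinitely
differentiable. Fix $0<S_0<S_1<T-R$, and let $\cM_0\subset\cM$ consist of the
scenes which emit only during $[S_0,S_1]$. We estimate
\[
\psi(\mu)=\int f\,\dd\mu
\]
for a given $f\in C^\infty(\RR^3)$. For example, the mean position of the emission
in a smooth space-time window is a ratio of such functionals. We suppose that the
true scene $\mu\in\cM_0$ satisfies the following conditions.

\medskip
\noindent Regularity conditions ${\mathscr R}$.\\
${\mathscr R}_1$. {\it There are exactly $m$ sources. Their trajectories are
infinitely differentiable and lie in the interior of $\Theta$. The speeds are less
than $v$, the mutual distances exceed $\rho$, and the total mass is less than $L$.}\\
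${\mathscr R}_2$. {\it On $(S_0,S_1)$ the signals are bounded and infinitely
differentiable, and $\lambda_i(s)\ge c\,[(s-S_0)(S_1-s)]^\kappa$ for some $c>0$ and
$\kappa\ge0$.}
\medskip

We first describe the information bound. Let $\HH=\bigoplus_jL^2([0,T],q_j\,\dd t)$.
Its norm is equivalent to the usual $L^2$ norm. For
$\varphi=(\varphi_1,\ldots,\varphi_k)$ put
\[
P\varphi(\xi)=\sum_jg_j(\vartheta)\,\varphi_j(\tau_j(\xi)),\qquad K_\varphi=f-P\varphi .
\]
A {\it direction} $h=(w_i,u_i)_{i\le m}$ consists of smooth functions $w_i$ and
$u_i$, with values in $\RR$ and $\RR^2$ and with compact support in $(S_0,S_1)$.
The scene $\mu^{\varepsilon h}$ with signals $\lambda_i+\varepsilon w_i$ and
trajectories $\vartheta_i+\varepsilon u_i/\lambda_i$ belongs to $\cM_0$ for small
$\varepsilon$. The derivative of $\int f\,\dd\mu^{\varepsilon h}$ at $\varepsilon=0$ is
\[
f[h]=\sum_i\int\big(w_i\,f(\gamma_i)+\langle u_i,\nabla_\vartheta f(\gamma_i)\rangle\big)\,\dd s .
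\]
The change in $q_j(t)$ is a smooth function of $(\varepsilon,t)$. Write its
derivative at $\varepsilon=0$ as $q_jz_j^h$. Then for continuously differentiable
$\varphi$,
\begin{equation}\label{adj}
\langle\varphi,z^h\rangle_\HH=(P\varphi)[h].
\end{equation}
Put $\dd\pi_j=\dd X_j-nq_j\,\dd t$. Since $q_j\ge\lambda_0$, the family
$\mu^{h/\sqrt n}$ is locally asymptotically normal (see \cite{Kut}). Its central
sequence is $n^{-1/2}\sum_j\int z_j^h\,\dd\pi_j$ and its information is
$\|z^h\|_\HH^2$. Put
\[
V=\sup\{f[h]^2:\ \|z^h\|_\HH\le1\}.
\]

An estimator $\bar\psi_n$ is {\it regular} if
$\sqrt n\,(\bar\psi_n-\psi(\mu^{h/\sqrt n}))$ has, under $\mu^{h/\sqrt n}$, a limit law
which does not depend on $h$. We shall see that $V<\infty$. By the convolution
theorem (\cite{VW}, Theorem 3.11.2), the limit law of a regular estimator is then
the convolution of ${\cal N}(0,V)$ with some probability law. A regular estimator
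whose limit law is ${\cal N}(0,V)$ is called {\it asymptotically efficient}.

We now construct the estimator. Assign each registered event, independently and
with probability $n^{-1/2}$, to a first sample. The remaining events form processes
$\tilde X_j$. The two samples are independent and follow the model \eqref{model},
with $n$ replaced by $\sqrt n$ and by $n'=n-\sqrt n$. Let $\bar\mu$ and $\tilde\mu$ be
the minimum distance estimators over $\cM_0$, at $t=T$, computed from the first and
the second sample.

Let $\Gamma$, $\bar\Gamma$ and $\tilde\Gamma$ be the unions of the world lines of
$\mu$, $\bar\mu$ and $\tilde\mu$ over $[S_0,S_1]$. Put
\[
B(\varphi,\Gamma)=\sup_\Gamma\big(|K_\varphi|+\|\nabla K_\varphi\|\big).
\]
Let $\bar\varphi$ be a measurable choice of a function which minimizes, to within
$1/n$,
\[
\sum_j\int_0^T\varphi_j(t)^2\,\dd\Lambda_j(\bar\mu,t)+(\ln n)\,B(\varphi,\bar\Gamma)
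\]
over the ball $\|\varphi\|_{C^2[0,T]}\le\ln n$. The {\it one-step estimator} is
\[
\psi_n^\star=\psi(\tilde\mu)+\sum_j\int_0^T\bar\varphi_j(t)
\Big[\frac{\dd\tilde X_j(t)}{n'}-\dd\Lambda_j(\tilde\mu,t)\Big].
\]

\begin{theorem}\label{T4}
Under conditions ${\mathscr P}$ and ${\mathscr R}$ we have $V<\infty$ and
\[
\sqrt n\,\big(\psi_n^\star-\psi(\mu)\big)\Longrightarrow{\cal N}(0,V).
\]
The estimator $\psi_n^\star$ is regular and asymptotically efficient.
\end{theorem}

The proof needs the following lemma.

\begin{lemma}\label{L4}
We have $V<\infty$. There is $\varphi^*$ in the closure of the set of all $z^h$ such
that $\langle\varphi^*,z^h\rangle_\HH=f[h]$ for every $h$ and $\|\varphi^*\|^2_\HH=V$.
Moreover, $\varphi^*$ is a limit in $\HH$ of smooth functions $\varphi$ with
$B(\varphi,\Gamma)=0$.
\end{lemma}

\noindent{\bf Proof.} Extend each $\varphi_j$ by zero beyond $T$, and put
$y_{ji}=\varphi_j\circ t_{ji}$. Along $\gamma_i$ define
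\[
b_{ji}=g_j\nabla_\vartheta\tau_j/t_{ji}',\qquad c_{ji}=\nabla g_j-b_{ji}' .
\]
For $\varphi\in C_c^\infty(0,T)^k$ we have, along $\gamma_i$,
\[
P\varphi=\sum_jg_jy_{ji},\qquad
\nabla_\vartheta P\varphi=\Big(\sum_jb_{ji}y_{ji}\Big)'+\sum_jc_{ji}y_{ji}.
\]
Introduce the bounded operator $Q:\HH\to L^2([0,T],\RR^3)^m$ given by
\[
(Q\varphi)_i(s)=\Big(\sum_jg_jy_{ji}(s),\ \ \sum_jb_{ji}y_{ji}(s)
-\int_s^T\sum_jc_{ji}y_{ji}(x)\,\dd x\Big).
\]
Let $Y_i$ be the pair formed by $f(\gamma_i)$ and a primitive of
$\nabla_\vartheta f(\gamma_i)$. By \eqref{adj}, integration by parts and density, the
following two statements are equivalent for $\varphi\in\HH$:
\begin{itemize}
\item $\langle\varphi,z^h\rangle_\HH=f[h]$ for all $h$;
\item $Q\varphi=Y$ on $(S_0,S_1)$ for some choice of the primitives.
\end{itemize}
For $\varphi\in C_c^\infty(0,T)^k$ they are also equivalent to $B(\varphi,\Gamma)=0$.
Indeed, if $K_\varphi$ and $\nabla_\vartheta K_\varphi$ vanish along a world line, so
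does $\partial_sK_\varphi$.

Fix $S_2\in(S_1,T-R)$. We claim that {\it for every smooth $Z:[0,T]\to(\RR^3)^m$
vanishing on $[S_2,T]$ there is $\varphi\in C_c^\infty(0,T)^k$ with $Q\varphi=Z$ on
$[S_0,T]$ and $\|\varphi\|_\HH\le C\|Z\|_{L^2}$.}

To prove this, apply Lemma \ref{L2} with $r<\min(\rho/2,(R-R_0)/6)$ to two equal
families $(\gamma_i(s_i))_{i\le m}$. Property (A) is then impossible. So one of the
$m$ points precedes all the others by more than $4\delta$ at three detectors. Start
from $s_1=\dots=s_m=S_0$. As long as $\min_is_i<S_2$, increase the time $s_i$ of
such a leading point by $\delta$. This gives a finite sequence of steps, which does
not depend on $Z$. A leading point arrives at its three detectors before
$S_2+R_0$, so all the $s_i$ remain less than $T$.

Now go through these steps in reverse order, starting from $\varphi=0$. We
maintain the property that the $l$-th component of $Z-Q\varphi$ vanishes on
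$[s_l,T]$ for every $l$. It holds at the beginning, when all $s_l\ge S_2$.

Consider the step which moved $s_i$ to $s_i+\delta$, and let $J$ be its three
detectors. The vectors $(g_j,b_{ji})$, $j\in J$, are proportional to
$(t'_{ji},\nabla_\vartheta\tau_j)$, and
$t'_{ji}=1+\langle\nabla_\vartheta\tau_j,\vartheta_i'\rangle$. They are therefore
independent, by Lemma \ref{L1}(a). Equating the $i$-th component of $Q$ with the
$i$-th component of the current residual gives a Volterra equation of the second
kind for $(y_{ji})_{j\in J}$. Its solution is smooth and vanishes on
$[s_i+\delta,T]$, and its $L^2$ norm is at most a constant times that of the
residual.

Multiply this solution by a fixed smooth function which is $0$ near $s=0$ and $1$
on $[S_0,T]$. Add the corresponding functions $y_{ji}\circ t_{ji}^{-1}$, extended by
zero, to the $\varphi_j$ with $j\in J$. The $i$-th residual now vanishes on
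$[s_i,T]$. The added functions vanish after the time $t_{ji}(s_i)+2\delta<T$, and
this time is earlier than $t_{jl}(s_l)$ for $l\ne i$. So the other residuals are
unchanged on $[s_l,T]$. After finitely many steps the claim is proved.

Applying the claim to $Y$ multiplied by a cut-off function, we obtain a smooth
$\varphi$ with $B(\varphi,\Gamma)=0$. Thus $|f[h]|\le\|\varphi\|_\HH\|z^h\|_\HH$, so
$V<\infty$, and the Riesz theorem provides $\varphi^*$. Choose the primitives so that
$Q\varphi^*=Y$ on $(S_0,S_1)$.

Let $\varphi\in C_c^\infty(0,T)^k$ be close to $\varphi^*$. Then $Y-Q\varphi$ is smooth,
and it is small in $L^2(S_0,S_1)$. Multiply it by a cut-off function equal to $1$ on
$[S_0,S_1]$, with support so close to this interval that the product is small in
$L^2(0,T)$. By the claim, a small smooth correction of $\varphi$ gives $Q\varphi=Y$
on $[S_0,S_1]$. The lemma is proved.

\medskip
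\noindent{\bf Proof of Theorem \ref{T4}.} By \eqref{fit} and Lemma \ref{L3},
\[
d_T(\bar\mu,\mu)=O_P(n^{-1/4}),\qquad d_T(\tilde\mu,\mu)=O_P(n^{-1/2}).
\]
Suppose that at some time in $[S_0,S_1]$ a true source is at distance at least $b$
from all the sources of $\bar\mu$, where $b$ is small. It then stays at distance at
least $b/2$ from them during a time $b/4$. By \eqref{pos} and ${\mathscr R}_2$ we get
$b^{\kappa+2}\le Cd_T(\bar\mu,\mu)$. The same argument applies to $\tilde\mu$.

There are $m$ separated true sources and at most $m$ estimated ones. Hence, with
probability tending to one, at every time in $[S_0,S_1]$ the sources of $\bar\mu$,
and those of $\tilde\mu$, can be matched with the true ones to within
\[
b_n=n^{-1/(4\kappa+9)} .
\]

By \eqref{fit} we also have
$\sup_t|\Lambda_j(\bar\mu,t)-\Lambda_j(\mu,t)|=O_P(n^{-1/4})$. Integrating by parts,
we see that the criterion defining $\bar\varphi$ differs from
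$\|\varphi\|_\HH^2+(\ln n)B(\varphi,\Gamma)$ by $o_P(1)$, uniformly on the ball
$\|\varphi\|_{C^2}\le\ln n$. Comparison with the smooth functions of Lemma \ref{L4}
gives
\[
\|\bar\varphi\|^2_\HH+(\ln n)\,B(\bar\varphi,\Gamma)\le V+o_P(1).
\]
In particular, $B(\bar\varphi,\Gamma)\to0$ in probability. By \eqref{adj}, for every
$h$,
\[
\langle\bar\varphi,z^h\rangle_\HH=f[h]-K_{\bar\varphi}[h]
\longrightarrow\langle\varphi^*,z^h\rangle_\HH .
\]
Since $\varphi^*$ is a limit of functions $z^h$, it follows that
$\langle\bar\varphi,\varphi^*\rangle_\HH\to V$. Together with
$\|\bar\varphi\|_\HH^2\le V+o_P(1)$, this gives $\|\bar\varphi-\varphi^*\|_\HH\to0$ in
probability.

Put $\dd\tilde\pi_j=\dd\tilde X_j-n'q_j\,\dd t$. All the emission of a scene in $\cM_0$
arrives before $T$, so we have the identity
\begin{equation}\label{dec}
\psi_n^\star-\psi(\mu)=\frac1{n'}\sum_j\int_0^T\bar\varphi_j\,\dd\tilde\pi_j
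+\int K_{\bar\varphi}\,\dd(\tilde\mu-\mu).
\end{equation}

Consider the tubes
$\{(\vartheta,s):\|\vartheta-\vartheta_i(s)\|\le b_n,\ S_0\le s\le S_1\}$. With
probability tending to one they contain $\Gamma\cup\tilde\Gamma$. On these tubes,
\[
|K_{\bar\varphi}|+\|\nabla K_{\bar\varphi}\|\le
C\big(B(\bar\varphi,\Gamma)+b_n\ln n\big)=o_P(1).
\]
Two points of one tube are joined inside it by a path of length at most a constant
times their distance. Different tubes are at distance at least $\rho/4$ from each
other, and at a fixed positive distance from $\{s\ge T-R\}$. So the restriction of
$K_{\bar\varphi}$ to the tubes extends to a function which vanishes for $s\ge T-R$
and has Lipschitz constant $o_P(1)$. The last term of \eqref{dec} is therefore
$o_P(1)\,d_T(\tilde\mu,\mu)=o_P(n^{-1/2})$.

The function $\bar\varphi$ is independent of $\tilde X$. A computation of the
conditional variance shows that replacing it by $\varphi^*$ in the first term of
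\eqref{dec} changes that term by $o_P(n^{-1/2})$. The same is true when we replace
$\tilde\pi_j/n'$ by $\pi_j/n$, because $n'/n\to1$. Thus
\[
\sqrt n\,\big(\psi_n^\star-\psi(\mu)\big)
=\frac1{\sqrt n}\sum_j\int_0^T\varphi_j^*\,\dd\pi_j+o_P(1).
\]
The sum is asymptotically normal with variance $\|\varphi^*\|_\HH^2=V$, jointly with
the central sequence. Their covariance is $\langle\varphi^*,z^h\rangle_\HH=f[h]$. By
Le Cam's third lemma the estimator is regular, and the theorem is proved.

\section{Discussion}

The separation of the sources cannot be dropped from Theorem \ref{T1} when
$m\ge2$. To see this, let the $g_j$ be smooth. Split a source at rest with a smooth
signal into two equal halves, displaced by $\varepsilon$ in opposite directions. The
functions $q_j$ change by $O(\varepsilon^2)$, while $d_T$ is of order $\varepsilon$.
Without separation the minimax risk is therefore at least $cn^{-1/4}$. We do not
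know the exact rate in that case.

The bound for the constant in Lemma \ref{L3} given by our proof grows exponentially
with $T$, and it deteriorates as $\rho\to0$. We have not studied the computation of
the minimum distance estimator.

Two further questions remain open. The signals in Theorem \ref{T3} continue until
the end of the observations, and fewer than $4m-1$ detectors might suffice when the
emission is known to stop well before $T$. Also, Theorem \ref{T4} concerns smooth
averages. For the position of a source at a single instant we have the rate
$n^{-1/2}$ of Theorem \ref{T2}, but not the limit distribution.

\end{document}
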